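# Closed-Form Error Bounds and the Cost of Separate Encoding for High-Rate Gaussian Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Xu, and You gave a closed-form error bound for the $K$-user Gaussian multiple-access channel (MAC) and broadcast channel (BC) under successive interference cancellation (SIC). We give a closed-form bound whose exponent is strictly larger whenever theirs is positive (for the BC, under the degraded decoding order). It also allows joint decoding and time-varying powers.

We then determine which MAC rate vectors support a prescribed error exponent, in the limit where every user's rate is large. For every $K$, every exponent, and arbitrary powers, the cooperative outer bound is achievable to within $o(1)$ nats, even under maximal error.

For fixed power shares $\theta_i$, and rates satisfying a separation condition, we find the remaining sum-rate loss, with a converse for all codes. It equals $(\frac s2+o(1))\sum_i\theta_ie^{-2R_i/\theta_i}$. For exponents up to the critical one, $s=\rho/(1+\rho)$ under average error, where $\rho$ is the slope of the exponent, and $s=1$ under maximal error. The maximal-error result extends to every exponent when the rates are sufficiently unequal.

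**Index Terms:** Error exponent, sphere packing, multiple-access channel, broadcast channel, lattice codes.

## I. Introduction

Highly reliable multiuser systems operate at a fixed distance from capacity, where the error probability decays exponentially in the blocklength $n$. We ask how much rate $K$ separate transmitters must give up to obtain a prescribed exponent.

For one user, Shannon [2] determined the best exponent above the critical rate. Poltyrev [3] studied the corresponding problem without a power constraint, which describes high signal-to-noise ratio (SNR). At low rates the best exponent is unknown.

For $K$ users, the main theorem of Bao, Xu, and You [1, Th. 1] states that SIC achieves

$$
\mathbb E\{\epsilon_i\}\le\sum_{j\le i}M_j\mathcal A_n(\gamma_j),\qquad 
\mathcal A_n(\gamma)=\mathbb E\min\Big\{1,\Big(\frac{\chi_n^2}{n\gamma}\Big)^{n/2}\Big\}. \tag{1}
$$

Here $M_j$ is the codebook size and $\gamma_j$ is the signal-to-interference-plus-noise ratio (SINR) at stage $j$. By Laplace's method, the exponent of $\mathcal A_n(\gamma)$ is

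$$
a(\gamma)=\begin{cases}0,&\gamma\le1,\\ \frac12(\gamma-1-\ln\gamma),&1\le\gamma\le2,\\ \frac12\ln(e\gamma/4),&\gamma\ge2.\end{cases}\tag{2}
$$

Thus (1) does not reach capacity.

Gallager [4] analyzed joint decoding of spherical-shell codebooks. Weng, Pradhan, and Anastasopoulos [5] let the powers vary between two segments of the block. Haim, Kochman, and Erez [6] improved on [4] at some rate pairs by using nested lattices, at the price of a rate loss. The standard converse lets the encoders cooperate. Table I compares these results with ours.

A separate literature treats rates within $O(n^{-1/2})$ of capacity. It includes the achievability results [7], [8] and Tan's recent converses for the MAC [9] and the BC [10]. Tan also showed that time sharing between power splits improves the second-order rates on the sum-rate face, as reported in [11, Sec. I].

**Table I. Error-exponent results for the Gaussian MAC**

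| Paper | Codebooks | Relation to the cooperative bound |
|---|---|---|
| Gallager [4] | Spherical, constant power | Sum-rate exponent is smaller |
| Haim *et al.* [6] | Nested lattices | Rate loss |
| Bao *et al.* [1] | Uniform in a ball | Rate loss |
| This paper | Scheduled spheres and layered lattices | Attained as all rates grow; sharp correction in Theorem 3 |

### A. Contributions

*1) A closed-form bound.* Theorem 1 replaces (1), for both channels and any number of users.

*2) The high-rate region for every exponent.* Theorem 2 shows that separate encoders asymptotically match cooperating ones when all rates are large. This includes exponents for which the single-user problem is unsolved.

*3) The cost of separate encoding.* Theorem 3 gives the leading term of the remaining loss, for fixed power shares and under the conditions stated there. Its converse is strictly stronger than the cooperative bound.

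Several ingredients come from earlier work. The exponent function in Theorem 1 is Gallager's [4], applied slot by slot. Time-varying powers appear in [5], and distributed lattice nesting in [6]. Dividing signal levels among users follows the deterministic model of [12]. Our converse uses the near-Gaussian output of good codes [13], and a weak coupling of the encoders inspired by information-constrained transport [14], [15].

Section II gives the models, Section III the codebooks, and Section IV the theorems. Section V evaluates an example, and Section VI concludes. The longer proofs are in the appendices.

### B. Notation

Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. For $S\subseteq[K]$, the symbols $R_S$, $P_S$, $\theta_S$ denote sums over $S$, while $M_S=\prod_{i\in S}M_i$. We write $R_\Sigma=R_{[K]}$. The density of $\mathcal N(\mathbf 0,\sigma\mathbf I)$ is $\phi_\sigma$.

## II. System Models

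### A. MAC

After normalizing gains and noise, the receiver observes

$$
\mathbf Y=\sum_{i=1}^K\mathbf x_i(m_i)+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad\|\mathbf x_i(m_i)\|^2\le nP_i .
$$

The messages $m_i\in[M_i]$ are independent and uniform.

Fix $E>0$. A rate vector is *$E$-achievable* if there is a sequence of codes, with lengths tending to infinity, such that $\ln M_i\ge nR_i-o(n)$, the energies are at most $nP_i+o(n)$, and the joint error probability is at most $e^{-nE+o(n)}$. The error is either averaged or maximized over message tuples. The energy slack can be removed by rescaling, without changing the exponent.

Let $C_E(Q)$ be the largest $E$-achievable rate of a single user with power $Q$. By expurgation, it is the same under both criteria. Define $\rho>0$ and the critical exponent $E_c$ by

$$
E=\tfrac12\big(\rho-\ln(1+\rho)\big),\qquad E_c=\tfrac12(1-\ln2).
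$$

Thus $E\le E_c$ means $\rho\le1$. We will use the standard bound

$$
C_E(Q)\le C\big(Q/(1+\rho)\big).\tag{3}
$$

To see it, raise the noise variance to $1+\rho'$ with $0<\rho'<\rho$. The log-likelihood ratio of the new noise to the old concentrates at $\frac n2(\rho'-\ln(1+\rho'))<nE$. So the error still vanishes, and Fano's inequality applies.

### B. BC

As in [1], the transmitter adds $K$ codewords, each with its own power constraint. Every receiver then sees the model above, with powers scaled by its own gain. In the degraded order, each receiver cancels only the codewords of weaker receivers.

## III. Multiuser Codebook Designs

Both designs divide the block into slots of lengths $n_u\ge2$.

### A. Spherical Codebooks with a Power Schedule

In slot $u$, each codeword of user $i$ is drawn independently and uniformly from the sphere of squared radius $(n_u-1)k_{iu}$, where $\sum_u(n_u-1)k_{iu}\le nP_i$.

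The next lemma is an explicit version of the density-ratio bounds used in [7], [8]. Its first step is a Bessel-ratio inequality of Amos [16].

**Lemma 1.** *Let $\mathbf X$ be uniform on the sphere of squared radius $(m-1)k$ in $\mathbb R^m$, with $m\ge2$. For $\sigma,w>0$ and $v=k/w$, the density of $\mathbf X+\sqrt\sigma\,\mathbf Z$ is at most*

$$
\sqrt{1+v/\sigma}\;e^{(m-1)(w-1-\ln w)/2}\,\phi_{\sigma+v}.
$$

*Proof.* Let $g$ be the moment generating function of one coordinate of a uniform unit vector. It satisfies $g''+(m-1)g'/z=g$. Since $\ln g$ is convex, $f=g'/g$ satisfies

$$
0\le f'=1-f^2-(m-1)f/z .
$$

Hence, for $z>0$, $f(z)$ is at most the maximizer of $zt+\frac{m-1}2\ln(1-t^2)$ over $t$. Integrating in $z$ shows that $\ln g(z)$ is at most the maximum value. Using $\ln(1-t^2)\le\ln\lambda+(1-t^2)/\lambda-1$, we obtain

$$
\ln g(z)\le\frac{\lambda z^2}{2(m-1)}+\frac{m-1}2\Big(\ln\lambda+\frac1\lambda-1\Big),\qquad\lambda>0.
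$$

The density at $\mathbf y$ is $\phi_\sigma(\mathbf y)e^{-(m-1)k/(2\sigma)}g(z)$, with $z^2=(m-1)k\|\mathbf y\|^2/\sigma^2$. Choosing $1/\lambda=w+k/\sigma$ gives the claim. ∎

### B. Layered Lattice Codebooks

Fix slot fractions $\alpha_u=\lim n_u/n>0$ and a parameter $b$. In every dimension there is a lattice whose covering radius is at most three times its packing radius [17]. In slot $u$, scale such a lattice so that its cell has the volume of a ball of radius $\sqrt{n_ub}$.

Let $\Lambda_0$ be the product of these lattices, and let $\mathcal V$ be its Voronoi cell. Then $\mathcal V$ has volume $(2\pi eb)^{n/2}e^{o(n)}$. It lies between the centered balls of radii $c\sqrt{nb}$ and $3\sqrt{nb}$, where $c=\frac14\sqrt{\min_u\alpha_u}$.

A *base layer of gap $g$* is a sequence of sets $\mathcal C_0\subset\mathcal V$, with points distinct modulo $\Lambda_0$, such that:

- $\frac1n\ln|\mathcal C_0|\ge\frac12\ln b-g-o(1)$;
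- some decoder recovers every point of $\mathcal C_0+\Lambda_0$ in unit noise with error at most $e^{-nE+o(n)}$.

**Lemma 2.** *There is a constant $\Gamma=\Gamma(E)\ge\frac12\ln(1+\rho)$ such that*

$$
C_E(Q)=\tfrac12\ln Q-\Gamma+\delta(Q),\qquad0\le\delta(Q)=O(Q^{-1/3})\quad(Q\to\infty).
$$

*For large $b$, there is a base layer of gap $\Gamma+O(b^{-1/2})$. If $E\le E_c$, then $\Gamma=\frac12\ln(1+\rho)$, $\delta(Q)=O(1/Q)$, and for large $b$ there is a base layer of gap $\Gamma$.*

The proof is in Appendix B. The constant $\Gamma$ is the rate that a single user gives up, at high SNR, to obtain the exponent $E$.

Now cut an interval $[\frac12\ln b,L_u]$ in each slot into finitely many subintervals, called layers. Assign rates and costs as follows.

- A layer $[\lambda,\lambda']$ in slot $u$ has rate $\alpha_u(\lambda'-\lambda)$ and cost $\alpha_ue^{2\lambda'}$.
- A base layer of gap $g\le\frac12\ln b$ has rate $\frac12\ln b-g$ and cost $9b$.

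The total rate is $\sum_u\alpha_uL_u-g$.

**Lemma 3.** *Suppose the layers, including the base layer, can be distributed so that user $i$ receives rate at least $R_i$ at cost at most $P_i$. Then $\mathbf R$ is $E$-achievable under maximal error.*

*Proof.* Let $\Lambda$ be a lattice and $M$ a positive integer. By averaging, some translate of $\Lambda$ has at least $2M$ points in the centered ball of volume $2M\det\Lambda$. Keep the $2M$ points nearest the origin, and choose a prime $p\in(2M,4M)$.

No two kept points differ by an element of $p\Lambda$, since the segment joining them would then contain $p+1$ kept points. A uniformly random homomorphism $\Lambda\to\mathbb Z_p$ therefore annihilates each difference with probability $1/p$. Some homomorphism does so for fewer than $M$ pairs. Delete one point from each such pair. At least $M$ points remain, and they are distinct modulo the kernel $\Lambda'$, whose index is less than $4M$.

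Apply this repeatedly in slot $u$, starting from its factor of $\Lambda_0$ and passing to $\Lambda'$ each time. For the layer $[\lambda,\lambda']$, take $M=\lceil e^{n_u(\lambda'-\lambda)}\rceil$. By induction on the determinants, its points have energy at most $n_ue^{2\lambda'}+o(n)$.

Each user sends the sum of one point from each of its layers. Up to a known translation, the total lies in $\mathcal C_0+\Lambda_0$. Once that point is decoded, reduction modulo the successive sublattices recovers every layer.

Finally, translate each layer to have mean zero, so that mean energies add. By Markov's inequality, a fraction $\Omega(1/n)$ of each user's codewords have energy at most the mean plus one. Keep these codewords. ∎

## IV. Main Results

### A. A Closed-Form Bound

Consider a receiver that decodes a set $\mathcal D$ of users, treats a disjoint set $\mathcal I$ as noise, and has removed the others. Put $N_u=1+\sum_{i\in\mathcal I}k_{iu}$. The receiver minimizes squared distance, with weight $1/N_u$ in slot $u$.

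**Theorem 1.** *For each nonempty $S\subseteq\mathcal D$, choose any $\rho_S\in[0,1]$ and $w_{Siu}>0$. Define*

$$
q_{Su}=1+\frac{\sum_{i\in S}k_{iu}/w_{Siu}}{(1+\rho_S)N_u},\qquad
F_{Su}=\frac{\rho_S}2\ln q_{Su}-\frac{1+\rho_S}2\sum_{i\in S}\big(w_{Siu}-1-\ln w_{Siu}\big).
$$

*The error probability, averaged over the ensemble of Section III-A, satisfies*

$$
\mathbb E\{\epsilon\}\le\sum_{\emptyset\ne S\subseteq\mathcal D}M_S^{\rho_S}\prod_u\sqrt{N_uq_{Su}}\;e^{-(n_u-1)F_{Su}}.\tag{4}
$$

*Proof.* We use Lemma 1 first to replace the interference by Gaussian noise, and then to evaluate Gallager's bound. See Appendix A. ∎

To compare with (1), use one slot with $k_j=P_j$. Apply (4) at each SIC stage with $w=1/(1+\rho_j)$, and take a union bound over the first failing stage. With $N^{(j)}=1+\sum_{l>j}P_l$ and $\gamma_j=P_j/N^{(j)}$, this gives

$$
\mathbb E\{\epsilon_i\}\le\sum_{j\le i}M_j^{\rho_j}\sqrt{N^{(j)}(1+\gamma_j)}\left[\frac{(1+\rho_j)^{1+\rho_j}}{\big(e(1+\gamma_j)\big)^{\rho_j}}\right]^{(n-1)/2}.\tag{5}
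$$

At $\rho_j=1$, the exponent $a(\gamma_j)$ is replaced by $\frac12\ln(e(1+\gamma_j)/4)$. This is strictly larger whenever $\gamma_j>1$. For $\gamma_j\ge2$ that is clear from (2), and otherwise $a(\gamma_j)\le a(2)=\frac12\ln(e/2)$. With small $\rho_j$, the bound decays exponentially whenever all $R_j<C(\gamma_j)$.

For the BC, (5) is evaluated at receiver $i$. Under the degraded order, its SINRs are at least those in (1).

The Gaussian replacement in [1] applies a convex-order comparison to the minimum in (1), which is not a convex function of the noise. Lemma 1 avoids that step, and we use no result of [1].

### B. The High-Rate Region

**Theorem 2.** *Fix $K$, $E>0$, and $\eta>0$. There is an $R_0$ such that the following hold for all powers and all rate vectors with $\min_iR_i\ge R_0$.*

*(a) If $R_S\le C(P_S)-\Gamma(E)-\eta$ for every nonempty $S$, then $\mathbf R$ is $E$-achievable under maximal error.*

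*(b) If $\mathbf R$ is $E$-achievable under average error, then $R_S\le C(P_S)-\Gamma(E)+\eta$ for every nonempty $S$.*

*Proof.* Part (b) is the known cooperative bound. For (a), users of comparable power take turns occupying their highest layer, which consumes almost all of their energy. The lower layers supply the remaining rate cheaply. See Appendix C. ∎

Suppose all rates tend to infinity and $\min_S[C(P_S)-R_S]\to\Delta>0$. For $\Delta\le\frac12\ln2$, the best exponent of the MAC therefore tends to $\frac12(e^{2\Delta}-1-2\Delta)$. For $\Delta\ge\ln2$, it is asymptotically at least $e^{2\Delta}/8$, the single-user expurgated exponent [2], [3].

### C. The Cost of Separate Encoding

Fix shares $\theta_i>0$ summing to one. Let $P_i=\theta_iP$ and $P\to\infty$. Consider rate vectors $\mathbf R(P)$ for which $C(P)-R_\Sigma$ is bounded, and put $\tau=\min_iR_i/\theta_i$. Assume that, for a fixed nonempty $T\subsetneq[K]$,

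$$
\tau\to\infty,\qquad R_i/\theta_i=\tau\ \ (i\in T),\qquad R_i/\theta_i-\tau\to\infty\ \ (i\notin T).\tag{6}
$$

This separation condition holds, for example, when the rate shares $R_i/R_\Sigma$ are fixed, positive, and not all equal to the power shares. Define

$$
\mathcal L=\sum_{i=1}^K\theta_i\,e^{-2R_i/\theta_i}.
$$

**Theorem 3.** *Fix $E>0$ and assume the setting above. Consider either of two cases:*

*(a) average error, with $E\le E_c$; set $s=\rho/(1+\rho)$;*

*(b) maximal error, with either $E\le E_c$ or $\max_iR_i\ge3\tau$; set $s=1$.*

*For every $\eta>0$ and all sufficiently large $P$, the vector $\mathbf R$ is $E$-achievable if*

$$
R_\Sigma\le C(P)-\Gamma(E)-(s/2+\eta)\mathcal L,\tag{7}
$$

*and is not $E$-achievable if*

$$
R_\Sigma\ge C(P)-\Gamma(E)-(s/2-\eta)\mathcal L.\tag{8}
$$

*Proof.* Appendix D proves achievability, from Theorem 1 in case (a) and from Lemma 3 in case (b).

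For the converse, the users outside $T$ have too much entropy to avoid the directions used by $T$. A small change in the joint distribution of the messages then makes the two groups' signals partly cancel. This exposes a large subcode of reduced power, to which the single-user bound applies. Appendix E gives the details. ∎

If instead $R_i=\theta_iR_\Sigma$ for all $i$, the average-error boundary for $E\le E_c$ is $R_\Sigma=C(P)-\Gamma+O(1/P)$. This is also shown in Appendix D.

## V. Numerical Evaluation

Take two users with equal powers and equal rates. Let $P\to\infty$ with $C(P)-R_\Sigma=\Delta$. The first SIC stage has $\gamma_1<1$, so (1) gives no positive exponent. Gallager's exponent, which is (4) with one slot, tends to

$$
\max_{0\le t\le1}\Big\{t\Delta-\frac t2\ln\big((1+t)w\big)-(1+t)(w-1-\ln w)\Big\},\qquad w=1-\frac t{2(1+t)}.
$$

**Table II. Limiting error exponents**

| $\Delta$ (nats) | Bound (1) | Gallager [4] | Theorem 2 |
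|---|---|---|---|
| $\frac12\ln2$ | 0 | 0.097 | 0.153 (optimal) |
| 1 | 0 | 0.72 | at least 0.92 |
| 2 | 0 | 1.72 | at least 6.82 |

## VI. Conclusion

When all rates are large, separate encoders attain the cooperative tradeoff between rate and reliability up to a vanishing loss. Under the conditions of Theorem 3, that loss is determined to leading order. Our optimality results do not cover users with bounded rates or the BC. We also do not determine the constant in the average-error loss for $E>E_c$.

## Appendix A: Proof of Theorem 1

Apply Lemma 1 with $w=1$ to each interferer in turn. The square-root factors telescope, so the interference plus noise in slot $u$ has density at most $\sqrt{N_u}\,\phi_{N_u}$. At the cost of a factor $\prod_u\sqrt{N_u}$, we may therefore assume Gaussian noise. The decoder is then maximum likelihood. Rescale each slot so that $N_u=1$.

Consider the event that exactly the messages in $S$ are wrong, and write $t=\rho_S$. Gallager's bound [4] states that its probability is at most

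$$
M_S^t\prod_u\int\Big(\mathbb E\,\phi_1\big(\mathbf y-\textstyle\sum_{i\in S}\mathbf X_{iu}\big)^{1/(1+t)}\Big)^{1+t}d\mathbf y .
$$

Write $\phi_1^{1/(1+t)}=c_u\phi_{1+t}$, so that $c_u^{1+t}\int\phi_{1+t}^{1+t}=1$. Repeated use of Lemma 1 bounds the expectation by

$$
c_u\sqrt{q_{Su}}\,\exp\Big\{\frac{n_u-1}2\sum_{i\in S}(w_{Siu}-1-\ln w_{Siu})\Big\}\,\phi_{(1+t)q_{Su}}(\mathbf y).
$$

Since $\int\phi_{(1+t)q}^{1+t}=q^{-n_ut/2}\int\phi_{1+t}^{1+t}$, the integral for slot $u$ is at most $\sqrt{q_{Su}}\,e^{-(n_u-1)F_{Su}}$. Summing over $S$ proves (4). ∎

## Appendix B: Proof of Lemma 2

Put $g(Q)=\frac12\ln Q-C_E(Q)$. Choose $a_0$ such that $\Pr\{\|\mathbf Z\|\ge a_0\sqrt n\}\le e^{-nE}$. For large $b$, let

$$
\mathcal V'=\big(1-a_0/(c\sqrt b)\big)\mathcal V .
$$

By convexity, noise of norm less than $a_0\sqrt n$ keeps every point of $\mathcal V'$ in the interior of $\mathcal V$.

Take single-user codes of power $Q=b^{3/2}$, rate $C_E(Q)$, and maximal error $e^{-nE+o(n)}$. Let $\mathbf X$ be uniform on the $M$ codewords, and let $\mathbf U$ be independent and uniform on $\mathcal V'$. Since $\mathcal V'$ is symmetric, $\mathbf X-\mathbf U$ lies with probability at least $1/2$ in the centered ball $\mathcal B$ of squared radius $n(Q+9b)+o(n)$.

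The density of $\mathbf X-\mathbf U$ at $\mathbf t$ is the number of codewords in $\mathbf t+\mathcal V'$, divided by $M\operatorname{vol}\mathcal V'$. Hence some translate of $\mathcal V'$ contains at least

$$
\frac{M\operatorname{vol}\mathcal V'}{2\operatorname{vol}\mathcal B}
=\exp\Big\{n\Big[\tfrac12\ln b-g(Q)-O(b^{-1/2})\Big]+o(n)\Big\}
$$

codewords. Translate them into $\mathcal V'$ to form $\mathcal C_0$. To decode $\mathcal C_0+\Lambda_0$, subtract the nearest lattice point and then use the original decoder. This is a base layer of gap $g(Q)+O(Q^{-1/3})$.

Conversely, a base layer of gap $g$ gives $g(Q')\le g$ for every $Q'$. Indeed, by averaging, some ball of radius $\sqrt{nQ'}$ contains at least $e^{n(\frac12\ln Q'-g)-o(n)}$ points of $\mathcal C_0+\Lambda_0$.

Thus $\Gamma=\sup_{Q'}g(Q')$ is finite, and $g(Q)\le\Gamma\le g(Q)+O(Q^{-1/3})$. Together with (3), this proves the claims for general $E$.

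Now let $E\le E_c$. We use a random code modulo $\Lambda_0$, as in [18]. Choose independent uniform points of $\mathcal V$. Their number is the integer part of $\operatorname{vol}\mathcal V$ divided by the volume of a ball of radius $\sqrt{n(1+\rho)}$.

Conditioning on $\mathbf Z$ and applying the union bound shows that nearest-point decoding has average error at most

$$
\Pr\{\|\mathbf Z\|\ge c\sqrt{nb}\}+\mathcal A_n(1+\rho).
$$

For large $b$, this is at most $e^{-nE+o(n)}$ by (2). Discarding the worse half of the cosets gives a base layer of gap $\frac12\ln(1+\rho)$. Hence $\Gamma=\frac12\ln(1+\rho)$, and (3) gives $\delta(Q)=O(1/Q)$. ∎

## Appendix C: Proof of Theorem 2

*(b)* Fix the messages outside $S$ at values that minimize the error, and center the codebooks in $S$. Their sum is a single-user code with mean energy at most $nP_S+o(n)$. Keeping the codewords with energy at most the mean plus one gives $R_S\le C_E(P_S)$. Large $R_S$ forces large $P_S$, so Lemma 2 applies.

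*(a)* Suppose no $R_0$ exists. Take a sequence of counterexamples with $\min_iR_i\to\infty$. Then every $P_i\to\infty$. Pass to a subsequence on which all ratios $P_i/P_j$ converge in $[0,\infty]$.

Group together the users whose ratios have finite positive limits. List the groups $G_1,G_2,\ldots$ in increasing order of power, and put $S_l=G_1\cup\dots\cup G_l$. For $i\in G_l$, the ratio $P_i/(1+P_{S_l})$ tends to some $\vartheta_i>0$, and these limits sum to one over $G_l$.

Choose positive integers $U,U_i$ and a constant $h>0$ such that

$$
\sum_{i\in G_l}U_i=U\quad\text{for every }l,\qquad U_i/U+e^{-2h}<e^\eta\vartheta_i\quad\text{for every }i.
$$

Use $U$ equal slots. Fix $b$ large enough to obtain a base layer of gap $g=\Gamma+\eta/2$, and give this layer to one user of $G_1$.

Stack the groups in order. Within $G_l$, first give each user $i$ an interval of length $R_i-hU_i/U$, common to all slots. For the owner of the base layer, subtract the base rate from this length. All these lengths are eventually positive. Then add a layer of length $h$ in every slot, and give it to user $i$ in $U_i$ of the slots.

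Every user receives exactly its rate. The top level of group $G_l$ is

$$
g+R_{S_l}\le C(P_{S_l})-\eta/2 .
$$

The cost to user $i\in G_l$ is therefore at most

$$
e^{-\eta}(1+P_{S_l})\big(U_i/U+e^{-2h}\big)+9b,
$$

which is eventually less than $P_i$. Lemma 3 gives a contradiction. ∎

## Appendix D: Achievability in Theorem 3

Write $\mu=e^{-2\tau}$ and $\theta=\theta_T$. Condition (6) gives $R_\Sigma-\tau\to\infty$. Hence

$$
\mu\to0,\qquad\mu P\to\infty,\qquad\mathcal L=(1+o(1))\theta\mu,\qquad C(P)=\tfrac12\ln P+o(\mu).
$$

If $\max_iR_i\ge3\tau$, the maximizing user is outside $T$. Then $R_\Sigma\ge(3+\theta)\tau$, so

$$
P=\Omega\big(\mu^{-3-\theta}\big).\tag{9}
$$

Assume (7). Fix $\zeta\in(0,1)$, small in terms of $\eta$, $\theta$, and $K$. Use $K$ slots with fractions $\theta_1,\ldots,\theta_K$.

### A. Average Error

Apply Theorem 1 with $\mathcal D=[K]$ and all $\rho_S=\rho$. In each slot, take $w=1/(1+\rho)$ for a strongest member of $S$, and $w=1$ for the others. Let $k^{\max}_{Su}$ be that member's power and $k^{\rm rest}_{Su}$ the total power of the others. Since $\frac12[(1+\rho)\ln(1+\rho)-\rho]=\rho\Gamma-E$, the exponent $E$ is achieved if

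$$
R_S\le\sum_u\frac{\theta_u}2\ln\Big(k^{\max}_{Su}+\frac{k^{\rm rest}_{Su}}{1+\rho}\Big)-\Gamma\qquad\text{for every nonempty }S.\tag{10}
$$

Fix $i_0\notin T$. Set $k_{iu}=\zeta\mu P$ for $u\ne i$, except that $k_{i_0u}=(1+\zeta)\mu P$ for $u\in T$. Each user spends its remaining energy in its own slot, so $k_{ii}=P(1-O(\mu))$.

For $S=[K]$, the right side of (10) is

$$
\tfrac12\ln P-\Gamma-\frac{\rho}{2(1+\rho)}\big(\theta+(K-1)\zeta\big)\mu+O(\mu^2).
$$

Thus (7) implies (10) for this set.

For a proper subset $S$, the right side is at least

$$
\tfrac12\ln P-\Gamma-\theta_{S^c}\tau+\tfrac12\theta_{S^c}\ln\zeta_S-O(\mu),
$$

where $\zeta_S=1+\zeta$ if $S^c\subseteq T$, and $\zeta_S=\zeta$ otherwise. The left side is $R_\Sigma-R_{S^c}$. In the first case, $R_{S^c}=\theta_{S^c}\tau$ and $\ln\zeta_S>0$. In the second, $R_{S^c}-\theta_{S^c}\tau\to\infty$. So (10) holds in both cases for large $P$.

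For the proportional rates $R_i=\theta_iR_\Sigma$, set $k_{iu}=2e^{2\Gamma}$ for all $u\ne i$ instead. For large $P$, every constraint in (10) then holds up to $R_\Sigma=C(P)-\Gamma-O(1/P)$. The cooperative bound $R_\Sigma\le C_E(P)$ matches this to within $O(1/P)$.

### B. Maximal Error

If $E\le E_c$, let $b$ be a large constant and take any $i_0\notin T$. Otherwise, choose $i_0$ with $R_{i_0}\ge3\tau$ and set $\frac12\ln b=(2+\theta/2)\tau$. In both cases, Lemma 2 gives a base layer of gap $g=\Gamma+o(\mu)$. Also $b=o(\mu P)$, using (9) in the second case.

Define the levels

$$
e^{2L_i}=P-\frac{\big(2\zeta+\theta\,\mathbf 1\{i=i_0\}\big)\mu P}{\theta_i},\qquad e^{2\lambda_0}=\zeta\mu P .
$$

Distribute the layers as follows.

- In slot $j\in T$, user $j$ takes $[L_j-\tau,L_j]$, and user $i_0$ takes $[\lambda_0,L_j-\tau]$. The latter layers cost at most $\theta\mu P$ in total.
- In slot $i\notin T$, user $i$ takes $[\lambda_0,L_i]$.
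- User $i_0$ takes the base layer, at cost $9b\le\zeta\mu P$.

The users in $T$ now have exactly their rates. Apart from the base layer, each user $i\notin T$ has rate $\theta_i\tau+O(1)$. Every user outside $T$ is therefore still short of its rate. This follows from (6), and for $i_0$ in the second case from $\theta_{i_0}+2+\theta/2<3$.

Cut $[\frac12\ln b,\lambda_0]$ into intervals common to all slots, one for each user outside $T$. Each interval costs at most $\zeta\mu P$, so all power constraints hold. The total available rate is

$$
\sum_i\theta_iL_i-g=\tfrac12\ln P-\Gamma-\tfrac12(\theta+2K\zeta)\mu+o(\mu).
$$

By (7), this exceeds $R_\Sigma$. The intervals can thus cover all the remaining demands, and Lemma 3 applies. ∎

## Appendix E: Converse in Theorem 3

Keep the notation $\mu,\theta$, and put $\ell=\ln(1/\mu)$. Suppose that $\mathbf R$ is $E$-achievable and satisfies (8) for arbitrarily large $P$. Then

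$$
R_\Sigma\ge\tfrac12\ln P-\Gamma-\mu.\tag{11}
$$

For each $P$, let $n\to\infty$ along a subsequence on which the normalized quantities below converge. We drop terms that vanish with $n$. The remaining $o(1)$, $o(\mu)$, and $O(\cdot)$ terms refer to $P\to\infty$.

For a random vector, write $|\mathbf U|^2=\mathbb E\|\mathbf U\|^2/n$. Center every codebook, and set

$$
\mathbf X_1=P^{-1/2}\sum_{i\notin T}\mathbf x_i(m_i),\qquad\mathbf X_2=P^{-1/2}\sum_{i\in T}\mathbf x_i(m_i).
$$

These vectors are independent and centered, with $|\mathbf X_1|^2\le1-\theta$ and $|\mathbf X_2|^2\le\theta$.

### A. An Entropy Bound

Let $\mathbf X$ be the codeword of a uniform message in a single-user code of rate $R$ and exponent $E$. We claim that, for $\sigma>0$,

$$
\tfrac1nh(\mathbf X+\sqrt\sigma\,\mathbf Z)\ge\tfrac12\ln(2\pi e)+R+\Gamma-\delta(\sigma).\tag{12}
$$

Call a message good if its error probability is at most $n$ times the average. All but a fraction $1/n$ of the messages are good. By the definition of $C_E$, a ball of squared radius $n\sigma+n^{2/3}$ contains the codewords of at most $e^{nC_E(\sigma)+o(n)}$ good messages, uniformly over its center.

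Centering this ball at $\mathbf X+\sqrt\sigma\,\mathbf Z$ gives a list that contains the message with probability tending to one. Fano's inequality for lists gives mutual information at least $n(R-C_E(\sigma))-o(n)$. Adding the noise entropy proves (12).

### B. A Gaussian Representation of Each Group

*The users outside $T$.* Fixing the best messages for $T$ shows that these users form a code of rate $R_\Sigma-\theta\ell/2$ and exponent $E$. Put $\sigma_1=\sqrt{\mu P}$ and

$$
\mathbf Y_1=\mathbf X_1+\sqrt{\sigma_1/P}\,\mathbf Z_1 .
$$

Since $\sigma_1\to\infty$, (11) and (12) give $\frac1nh(\mathbf Y_1)\ge\frac12\ln(2\pi e)-\theta\ell/2-o(1)$.

The density of $\mathbf Y_1$ is smooth and positive. Successive conditional quantile transforms, which form the Knothe–Rosenblatt map, give $\mathbf Y_1=\Psi(\mathbf G_1)$. Here $\mathbf G_1$ is standard Gaussian, $\Psi$ is triangular, and $\partial_j\Psi_j>0$.

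The matrix $B=\mathbb E[\mathbf Y_1\mathbf G_1^{\mathsf T}]$ is triangular, and Gaussian integration by parts gives $B_{jj}=\mathbb E\,\partial_j\Psi_j$. By Jensen's inequality,

$$
\ln\det B\ge\sum_j\mathbb E\ln\partial_j\Psi_j=h(\mathbf Y_1)-h(\mathbf G_1).
$$

Together with Bessel's inequality, this yields

$$
\tfrac1n\ln\det(BB^{\mathsf T})\ge-\theta\ell-o(1),\qquad\tfrac1n\operatorname{tr}(BB^{\mathsf T})\le1-\theta+o(1).\tag{13}
$$

*The users in $T$.* Let $\mathbf S=\mathbf X_1+\mathbf X_2+P^{-1/4}\mathbf Z$. Apply (12) to the sum code with $\sigma=\sqrt P$. Since $1/P\le\mu$,

$$
\tfrac1nD\big(\mathbf S\,\|\,\mathcal N(\mathbf 0,\mathbf I)\big)\le\tfrac12P^{-1/2}+\mu+\delta(\sqrt P)=O(\mu^{1/6}).
$$

Talagrand's inequality [19] states that the squared Wasserstein-2 distance to the standard Gaussian is at most twice the relative entropy. So there is a standard Gaussian $\mathbf G_2$, defined jointly with the messages, such that $\boldsymbol\xi=\mathbf S-\mathbf G_2$ satisfies $|\boldsymbol\xi|=O(\mu^{1/12})$.

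Let $\Sigma=\operatorname{Cov}\mathbf X_2$. The matrix $\operatorname{Cov}\mathbf S-\mathbf I$ has nuclear norm $O(n\mu^{1/12})$. Since $\operatorname{Cov}\mathbf S=\operatorname{Cov}\mathbf X_1+\Sigma+P^{-1/2}\mathbf I$, we obtain

$$
\tfrac1n\operatorname{tr}\Sigma\ge\theta-O(\mu^{1/12}),\qquad\tfrac1n\operatorname{tr}(\Sigma-\mathbf I)_+=O(\mu^{1/12}).
$$

Let $a_1\ge\dots\ge a_n$ be the singular values of

$$
A=\mathbb E[\mathbf X_2\mathbf G_2^{\mathsf T}]=\Sigma-\mathbb E[\mathbf X_2\boldsymbol\xi^{\mathsf T}].
$$

The last term also has nuclear norm $O(n\mu^{1/12})$. By Mirsky's inequality, this bounds the $\ell^1$ distance between the ordered singular values of $A$ and $\Sigma$. Hence

$$
\tfrac1n\sum_j\min\{a_j,1\}\ge\theta-O(\mu^{1/12}).\tag{14}
$$

### C. The Two Groups Must Overlap

Put $\kappa=\ell^{-2}$. Let $m=\alpha n$ be the number of indices with $a_j\ge\kappa$, and set $x=\alpha-\theta+2\kappa$. By (14), for large $P$,

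$$
0\le\tfrac1n\sum_{j\le m}(1-a_j)_+\le x .
$$

In particular, $\alpha\ge\theta-o(1)$. For $z\ge\kappa$, we have $\ln z\ge-2(1-z)_+\ln(1/\kappa)$ and $z^2\ge1-2(1-z)_+$. Therefore

$$
\tfrac1n\sum_{j\le m}\ln a_j^2\ge-8x\ln\ell,\qquad
|\mathbf X_2-A\mathbf G_2|^2=|\mathbf X_2|^2-\tfrac1n\sum_ja_j^2\le x+2\kappa.\tag{15}
$$

Let the columns of $U$ be the first $m$ left singular vectors of $A$, and let those of $U_\perp$ be the rest. Fischer's determinant inequality gives

$$
\det(BB^{\mathsf T})\le\det(U^{\mathsf T}BB^{\mathsf T}U)\,\det(U_\perp^{\mathsf T}BB^{\mathsf T}U_\perp).
$$

By $\ln z\le z-1$ and (13), the logarithm of the last determinant is at most $n(\alpha-\theta+o(1))$, and hence at most $n(x+o(1))$.

Define the $m\times n$ matrix $H=\operatorname{diag}(a_1,\ldots,a_m)U^{\mathsf T}B$. Combining these estimates with (13) and (15),

$$
\tfrac1n\ln\det(HH^{\mathsf T}/\mu)\ge(\alpha-\theta)\ell-x(1+8\ln\ell)-o(1)\ge x\ell/2-o(1).
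$$

Apply $z\ge1+\ln z$ to the singular values of $H/\sqrt\mu$. The nuclear norm of $H$ then satisfies

$$
\tfrac1n\|H\|_*\ge\sqrt\mu\,\big(\alpha+x\ell/4-o(1)\big).\tag{16}
$$

After an orthogonal transformation, $H$ consists of $m$ rows of $A^{\mathsf T}B$. So there is an $n\times n$ partial isometry $W$ of rank $m$ with $\operatorname{tr}(BWA^{\mathsf T})=\|H\|_*$.

### D. A Large Subcode of Reduced Power

Consider two independent collections of variables. The first consists of the messages outside $T$, together with $\mathbf Z_1$ and $\mathbf G_1$. The second consists of the messages in $T$, together with $\mathbf G_2$. Each collection has the law constructed above. Under this product law, the message tuple is uniform.

Put $r=s\sqrt\mu$. Let $\mathcal M(\mathbf G_1,\mathbf G_2)$ be the density, relative to an independent pair, of a jointly Gaussian pair with standard marginals and cross-covariance $-rW$. Let $V$ be the product law multiplied by $\mathcal M$.

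Under $V$, each collection keeps its law, and the collections depend on each other only through $(\mathbf G_1,\mathbf G_2)$. Moreover, $\frac1n\ln\mathcal M$ converges in $V$-probability to

$$
J=-\frac\alpha2\ln(1-r^2)=\big(\tfrac12s^2+o(1)\big)\alpha\mu .
$$

Conditional expectation between $\mathbf G_1$ and $\mathbf G_2$ preserves Hermite degree and has norm at most $r^d$ on degree $d$. The vectors $\mathbf Y_1$ and $\mathbb E[\mathbf X_2\mid\mathbf G_2]$ are centered, with degree-one parts $B\mathbf G_1$ and $A\mathbf G_2$. Also $|\mathbf Y_1|\le1$ for large $P$. Thus (15) and (16) give

$$
\tfrac1n\mathbb E_V[\mathbf Y_1^{\mathsf T}\mathbf X_2]\le-s\mu\big(\alpha+x\ell/4-o(1)\big)+s^2\mu\sqrt{x+2\kappa}.
$$

Since $\sqrt x\le x\ell/8+2/\ell$ and $s\le1$, the right side is at most $-(s-o(1))\alpha\mu$.

By the same contraction property, replacing $\mathbf Y_1$ by $\mathbf X_1$ changes the left side by at most $r\sqrt{\sigma_1/P}=s\mu(\mu P)^{-1/4}=o(\mu)$. Hence

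$$
\tfrac1n\mathbb E_V\|\mathbf X_1+\mathbf X_2\|^2\le p,\qquad p=1-(2s-o(1))\alpha\mu .
$$

By Markov's inequality, the event $\|\mathbf X_1+\mathbf X_2\|^2\le n(p+\mu^2)$ has $V$-probability at least $\mu^2/2$. This lower bound does not depend on $n$. Intersecting with the event $\mathcal M\le e^{nJ+o(n)}$ shows that at least a fraction $e^{-nJ-o(n)}$ of all message tuples satisfy this energy bound.

These tuples form a single-user code of rate at least $R_\Sigma-J$ and power $Q=(p+\mu^2)P$, where

$$
\tfrac12\ln Q\le\tfrac12\ln P-(s-o(1))\alpha\mu .
$$

### E. Applying the Single-User Bound

*Maximal error.* The subcode still has exponent $E$, so $R_\Sigma-J\le C_E(Q)$. We have $\delta(Q)=o(\mu)$ by Lemma 2, using $\mu P\to\infty$ if $E\le E_c$ and (9) otherwise. With $s=1$,

$$
R_\Sigma\le C(P)-\Gamma-\big(\tfrac12-o(1)\big)\alpha\mu .
$$

*Average error.* The subcode has exponent at least $E-J$. The derivative of $\frac12\ln(1+\rho)$ with respect to $E$ is $1/\rho$. Since $E\le E_c$, (3) gives

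$$
R_\Sigma-J\le\tfrac12\ln Q-\Gamma+J/\rho+o(\mu).
$$

With $s=\rho/(1+\rho)$, we have $(1+1/\rho)J=(s/2+o(1))\alpha\mu$. Therefore

$$
R_\Sigma\le C(P)-\Gamma-\big(s/2-o(1)\big)\alpha\mu .
$$

In both cases $\alpha\mu\ge(1-o(1))\mathcal L$, which contradicts (8). ∎

## References

[1] K. Bao, W. Xu, and X. You, "Non-asymptotic sphere-packing bounds for finite-blocklength scalar Gaussian multiple-access and broadcast channels," arXiv:2611.04647, 2026.

[2] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[3] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[5] L. Weng, S. S. Pradhan, and A. Anastasopoulos, "Error exponent regions for Gaussian broadcast and multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

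[6] E. Haim, Y. Kochman, and U. Erez, "Distributed structure: Joint expurgation for the multiple-access channel," arXiv:1207.1345, 2012.

[7] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[8] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access channels: Finite-blocklength analysis," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[10] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583, 2026.

[11] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352, 2026.

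[12] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249, 2020.

[15] E. Aras and T. A. Courtade, "Entropy inequalities and Gaussian comparisons," arXiv:2206.14182, 2022.

[16] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.*, vol. 28, 1974.

[17] C. A. Rogers, "A note on coverings and packings," *J. London Math. Soc.*, vol. 25, 1950.

[18] G. D. Forney, Jr., M. D. Trott, and S.-Y. Chung, "Sphere-bound-achieving coset codes and multilevel coset codes," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

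[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
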